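# Stationary Points of NDCG Surrogates: Tight Ranking Guarantees and Spurious Local Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

NDCG is often optimized by replacing the rank of each item with a sum of pairwise losses. The resulting surrogate is non-convex, and the guarantees for SONG and its successors provide only a point with a small gradient. In this paper, we ask how well such a point ranks. For the squared hinge loss and a query with $n$ relevant items, we prove that the worst NDCG@$K$ of a stationary point in score space is
$$\Theta\!\left(\sqrt{\frac Kn}\cdot\frac{\log^2(1+K)}{\log^2(1+n)}\right)\qquad\text{for all }1\le K\le n.$$
Thus every stationary point has NDCG bounded below by a universal constant, while its top-$K$ NDCG can tend to zero. The worst order is attained at strict local maxima. We also give tight rates for the other differentiable powers of the hinge and for the logistic loss, and show that the top-$K$ selector of K-SONG does not remove bad stationary points. Finally, the exponential loss makes every stationary point a perfect ranking, and among log-concave losses only nearly exponential ones can do so.

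## 1 Introduction

NDCG (Järvelin and Kekäläinen, 2002) evaluates a ranked list by adding up the gains of its items, each divided by the logarithm of its position. Its top-$K$ variant keeps only the first $K$ positions. Since positions are not differentiable, Qiu et al. (2022) maximize the surrogate
$$\Phi_a(s)=\sum_i\frac{a_i}{\ln(1+g_i(s))},\qquad g_i(s)=\sum_j\ell(s_j-s_i),\tag{1}$$
where $a_i$ and $s_i$ are the gain and predicted score of item $i$, and $\ell$ is a convex loss such as the squared hinge. Their algorithms SONG and K-SONG find $\epsilon$-stationary solutions for this surrogate and a top-$K$ version of it.

Two facts support the approach: the normalized surrogate is a lower bound on NDCG, and its gradient can be made small. Together they do not guarantee a good ranking, because a non-convex lower bound can be small at a stationary point. Qiu et al. warn of poor local optima and recommend a warm-up stage. To our knowledge, it has not been determined how poor these optima can be, or whether the choice of $\ell$ matters.

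In this paper, we answer both questions. The table gives the worst value over all gains and all stationary points, for $n$ relevant items and with $L_k=\ln(1+k)$.

| Loss $\ell(x)$ | NDCG | NDCG@$K$ |
|---|---|---|
| $(1+x)_+^p$, $p>1$ | $\Theta(1)$ | $\Theta\big((K/n)^{1/p}L_K^2/L_n^2\big)$ |
| $\log_2(1+e^x)$ | $\Theta(1)$ | $\Theta(L_K^2/L_n^2)$ |
| $e^x$ | $1$ | $1$ |

Our contributions are as follows.

- We prove tight guarantees on the true metric at every stationary point of (1), for every cutoff $K$, and extend them to approximate stationary points.
- For the squared hinge, we attain the worst order at strict local maxima with integer relevance scores. We also show that K-SONG with a stop gradient can have polynomially worse fixed points than SONG.
- We show that the exponential loss removes all bad stationary points, and that a log-concave loss with this property must be close to an exponential.

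## 2 Related Work

**NDCG Optimization.** Smoothed ranks were used in ApproxNDCG (Qin et al., 2010). Qiu et al. (2022) treat (1) as a finite-sum coupled compositional problem and prove an $O(\epsilon^{-4})$ complexity, as do Wang and Yang (2022) for the general class. Variance reduction improves the dependence to $\epsilon^{-3}$, and to $\epsilon^{-2}$ for finite inner sums (Jiang et al., 2026). Without convexity or a Polyak–Łojasiewicz condition, these results certify only stationarity. StochasticRank (Ustimenko and Prokhorenkova, 2020) instead seeks global optima through Langevin noise. Yang et al. (2025) observe empirically that K-SONG has highly skewed gradients. Our results concern the points being sought, so they do not depend on the solver.

**Consistency and Local Optima.** Consistency theory describes global optimizers of ranking surrogates (Ravikumar et al., 2011; Duchi et al., 2013; Pu et al., 2026). The closest work on local optima is that of Calauzènes and Usunier (2020). They show that consistent surrogates must have non-trivial local minima when the metric cannot be optimized by sorting expected utilities. NDCG can be optimized in that way, so their obstruction does not apply here. Bruch et al. (2019) bound ranks by sums of exponentials to relate NDCG to cross entropy. Yang et al. (2024) replace the exponential in the softmax loss by tighter functions, including powers of the hinge. For (1), we show that such a replacement creates bad stationary points.

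**Techniques.** We write first-order conditions as the balance equations of a Markov chain. This idea appears in the analysis of Plackett–Luce likelihoods by Maystre and Grossglauser (2015), and is related to Rank Centrality (Negahban et al., 2017). Approximation ratios for stationary points are known in continuous submodular maximization (Hassani et al., 2017), by a different argument.

## 3 Preliminaries

Fix a query with $m$ items. Item $i$ has a relevance score $y_i\in[0,\infty)$ and gain $a_i=2^{y_i}-1$. Let $n\ge1$ be the number of *relevant* items, those with $a_i>0$. We label the items so that $s_1\ge\dots\ge s_m$, breaking ties arbitrarily, and define
$$\mathrm{DCG}_K=\sum_{i\le K}\frac{a_i}{L_i},\qquad \text{NDCG@}K=\frac{\mathrm{DCG}_K}{Z^K},$$
where $Z^K$ is the maximum of $\mathrm{DCG}_K$ over all orderings. The base of the logarithm cancels, and NDCG is the case $K=m$.

The sum defining $g_i$ includes $j=i$. Unless stated otherwise, $\ell$ is one of the losses in the table. Each is convex and non-decreasing with $\ell(0)=1$, so $g_i\ge i$.

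We call $s$ *stationary* if $\nabla\Phi_a(s)=0$. SONG maximizes a positive combination of the functions (1) over queries, with scores produced by a model with parameters $\mathbf w$. Suppose that the Jacobian of all training scores has full row rank, as it does for a tabular model and can for an over-parameterized one. Then $\mathbf w$ is stationary exactly when the scores of every query are. Our positive results transfer to models under this condition. Our negative results hold in any differentiable model that can produce the scores in question.

We will repeatedly use
$$\omega(g)=(1+g)\ln^2(1+g),\qquad \chi(g)=\frac{g\,\omega'(g)}{\omega(g)}=\frac g{1+g}\Big(1+\frac2{\ln(1+g)}\Big)<2.\tag{2}$$
The derivative of $1/\ln(1+g)$ is $-1/\omega(g)$. The inequality in (2) is equivalent to the standard bound $\ln(1+g)>2g/(2+g)$.

## 4 Stationary Points of the NDCG Surrogate

We first describe stationarity as a balance of flows. Let $\kappa=\ell'/\ell'(0)$ and
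$$\mu_i=\frac{a_i}{\omega(g_i)},\quad Q_{ij}=\kappa(s_j-s_i),\quad P(t)=\sum_j\mu_j\kappa(t-s_j),\quad R(t)=\sum_j\kappa(s_j-t).$$
Write $P_i=P(s_i)$ and $R_i=R(s_i)$, and note that $R_i\ge i$. We call $\mu_iQ_{ij}$ the flow from $i$ to $j$.

**Lemma 1.** *We have $\partial_i\Phi_a=\ell'(0)(\mu_iR_i-P_i)$. Hence $s$ is stationary if and only if $\mu$ is an invariant measure of the Markov chain with jump rates $Q_{ij}$. At a stationary point:*

*(a) The flow into any set of items equals the flow out of it.*

*(b) Both $P_i$ and $\mu_i$ are non-increasing in $i$, and tied items have equal gains.*

*(c) For a power of the hinge, irrelevant items are ranked last, and deleting them leaves a stationary point. For the other two losses, all items are relevant.*

Every global maximizer ranks perfectly, since exchanging the scores of an inverted pair increases $\Phi_a$ and ties are harmless by (b). To describe the other stationary points, let $\alpha=1/p$ for $\ell(x)=(1+x)_+^p$ and $\alpha=0$ for the logistic loss. Define
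$$\rho(n,K)=\Big(\frac Kn\Big)^{\alpha}\frac{L_K^2}{L_n^2}.$$

**Theorem 1.** *Let $\ell$ be a power of the hinge with $p>1$, or the logistic loss. There are constants $c,C>0$, depending only on $\ell$, such that for all $1\le K\le n$:*

*(i) For every gain vector with $n$ relevant items, every stationary point has $\text{NDCG@}K\ge c\,\rho(n,K)$. In particular, its NDCG is at least $c$.*

*(ii) Some gain vector with $n$ relevant items has a stationary point with $\text{NDCG@}K\le C\rho(n,K)$.*

**Remark:** Part (i) assumes nothing about the range of the gains or scores. For comparison, merely placing the relevant items first guarantees an NDCG of only $1/\log_2(1+n)$, and no positive NDCG@$K$ when $K<n$. The theorem also covers the squared hinge with any fixed margin $c_0\ge1$. After rescaling the scores, this amounts to multiplying $a_i$ by $\omega(g_i)/\omega(c_0^2g_i)$, which lies between two positive constants.

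The bad points for the squared hinge have a simple form. Place $K$ items at height $1-\delta$ above all the others. The lower items add about $n\delta^2$ to the surrogate rank of an upper item, but about $n\delta$ to its derivative. At $\delta=\sqrt{K/n}$, the surrogate rank is still $O(K)$, while its derivative is larger by a factor of order $\sqrt{n/K}$. Items with very small gains can therefore stay on top.

Such a point need not be stable. The next theorem stabilizes it by adding a third layer.

**Theorem 2.** *Let $\ell(x)=(1+x)_+^2$ and $n\ge100K$. There are positive integer relevance scores for $n$ items and a stationary point with $\text{NDCG@}K\le C\rho(n,K)$, for a universal $C$, at which the Hessian of $\Phi_a$ is negative definite on $\mathbf 1^\perp$.*

**Remark:** The point is a strict local maximum up to a common shift of the scores, so methods that escape saddle points have the same worst case. It already occurs in a linear model with two features, the indicators of the top and bottom layers, although that model can rank perfectly. Bad local maxima also occur in short lists. With relevance scores $(1,2,2,2,2)$, there is one that ranks the least relevant item first (Appendix A.2).

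## 5 Stationary Points of the Top-$K$ NDCG Surrogate

Since the damage is concentrated at the top of the list, one may hope that a top-$K$ surrogate repairs it. K-SONG uses
$$\Phi_a^K(s)=\sum_i\frac{a_i\psi_i}{\ln(1+g_i)},\qquad \psi_i=\sigma\Big(\frac{s_i-\lambda(s)}\tau\Big),$$
where $\sigma$ is the sigmoid and $\tau>0$. The threshold $\lambda(s)$ solves
$$\sum_j\sigma\big((s_j-\lambda)/\tau_1\big)=K+\varepsilon,\qquad \tau_1>0,\quad\varepsilon\in(0,1).$$
This is the lower-level solution of Qiu et al. (2022) without their small quadratic regularizer. With that regularizer, raising all scores together always increases $\Phi^K_a$, so there is no exact stationary point in score space.

Theoretical K-SONG follows $\nabla\Phi^K_a$. Practical K-SONG stops the gradient of the selector, so its fixed points are the zeros of $\sum_ia_i\psi_i\nabla[1/\ln(1+g_i)]$.

**Theorem 3.** *Let $\ell(x)=(1+x)_+^2$ and $n\ge16K$.*

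*(i) For some positive gains on $n$ items, $\Phi^K_a$ has a stationary point with $\text{NDCG@}K\le C_{\tau,\tau_1}L_n\,\rho(n,K)$.*

*(ii) If $\tau\le1/6$, then for some positive gains on $n$ items, practical K-SONG has a fixed point with*
$$\text{NDCG@}K\le8\,(16K/n)^{\frac1{2\tau}-3}.$$

**Remark:** For $\tau<1/7$ and large $n/K$, the value in (ii) is polynomially below the guarantee that SONG has without any selector. We do not claim that the points in Theorem 3 are stable.

## 6 Practical Strategies

In this section, we discuss three consequences for training.

**Choice of the Loss.** The exponential loss keeps the lower-bound property and the compositional form of (1). SONG therefore applies at the same per-iteration cost, although its smoothness constants grow exponentially with the range of the scores.

**Theorem 4.** *(i) For $\ell(x)=e^x$, every stationary point is a global maximizer and has $\text{NDCG@}K=1$ for all $K$.*

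*(ii) Let $\ell\ge0$ be $C^1$, non-decreasing and log-concave, with $\ell(0)=1$. Suppose that $\ell$ is $C^2$ with $\ell'>0$ on $\{\ell>0\}$. If every stationary point of every gain vector has NDCG equal to $1$, then on this set*
$$\sup\ \ell'/\ell\ \le\ 3\inf\ \ell'/\ell.$$

**Remark:** Exponentials are the losses for which $\ell'/\ell$ is constant. Part (ii) excludes every loss in this class that vanishes somewhere or grows subexponentially, including the sigmoid scaled so that $\ell(0)=1$.

**Gradient Norm as a Certificate.** Algorithms return only approximate stationary points. Such a point is exactly stationary for nearby gains, which gives the following bound. It allows irrelevant items for all three losses.

**Theorem 5.** *For any $s\in\mathbb R^m$ and $K\le m$,*
$$\text{NDCG@}K\ \ge\ \varrho-4\Gamma\,\|\nabla\Phi_a(s)\|_1/Z^K.$$
*For the losses of Theorem 1, $\varrho=c\,\rho(m,K)$ and $\Gamma=\max_i\omega(g_i)$. For the exponential loss, $\varrho=1$ and $\Gamma=2(s_1-s_m+L_m)^2$.*

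**Remark:** Under the Jacobian condition of Section 3, an $\epsilon$-stationary model thus has $\text{NDCG@}K\ge\varrho-O(\epsilon)$ on each training query. The hidden factor depends on the data, the score range and the smallest singular value of the Jacobian at that model.

**Initial Warm-up.** If $s_i=s_j$ and $a_i>a_j$, Lemma 1 gives
$$\partial_i\Phi_a-\partial_j\Phi_a=\ell'(0)(a_i-a_j)R_i/\omega(g_i)>0.$$
Gradient flow in score space therefore never inverts a correctly ordered pair. It can reach the maxima of Theorem 2 only from a point that already contains their inversions. This supports the warm-up recommended by Qiu et al. (2022).

## 7 Conclusion

We have determined what stationarity of the smoothed-rank surrogate implies about ranking. With the squared hinge, it gives a constant fraction of the optimal NDCG, but only a polynomially small fraction of the optimal NDCG@$K$. A top-$K$ selector does not repair this, while the exponential loss does. Our constants are not optimized, and guarantees for models with rank-deficient Jacobians remain open.

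## Appendix A: Analysis of the NDCG Surrogate

Throughout the appendices, $\lesssim$ hides constants that depend only on $\ell$. We use three elementary facts: $L_j/j$ is decreasing, $\sum_{i\le K}1/L_i\lesssim K/L_K$, and $\ln(1+x^r)\le r\ln(1+x)$ for $r\ge1$.

### A.1 Proof of Theorem 1

Consider a stationary point. By Lemma 1(c), we may assume $m=n$. Let
$$G=\mathrm{DCG}_K,\qquad A=\sum_{i\le K}a_i\le L_KG,\qquad\Lambda=1/\rho(n,K)\ge1.$$
The main step is the following lemma, proved in Appendix D.

**Lemma 2.** *There is $\beta\in(0,1]$, depending only on $\ell$, such that*
$$a_k\lesssim\Lambda A/K\quad(k>K),\qquad a_k\lesssim\Lambda G\,k^{-\beta}\quad(k\le K).$$

*Proof of Theorem 1(i).* Let $\pi(k)$ be the position of item $k$ in an ideal ranking, so that $Z^K=\sum_{\pi(k)\le K}a_k/L_{\pi(k)}$. We split this sum into three parts.

- Items with $k>K$ contribute $\lesssim(\Lambda A/K)\sum_{i\le K}1/L_i\lesssim\Lambda G$.
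- Items with $k\le K$ and $k\le\pi(k)^{2/\beta}$ satisfy $L_k\le(2/\beta)L_{\pi(k)}$. They contribute at most $2G/\beta$.
- Each remaining item has $a_k\lesssim\Lambda G/\pi(k)^2$. Together they contribute $\lesssim\Lambda G$.

Hence $Z^K\lesssim\Lambda G$. Taking $K=n$ gives the statement on NDCG. ∎

*Proof of Theorem 1(ii).* If $n<2K$, then $\rho\gtrsim1$, and equal gains with equal scores suffice. Otherwise, choose $t>0$ with $\ell(-t)=K/n$. Put $K$ items at score $t$ and the others at $0$, and mark the two layers by $+$ and $-$.

The weights $\mu_+=\kappa(t)$ and $\mu_-=\kappa(-t)$ satisfy detailed balance, so the point is stationary for $a_\pm=\mu_\pm\omega(g_\pm)$. For the hinge, $\mu_+/\mu_-\le2^{p-1}(n/K)^{1-1/p}$. For the logistic loss, $\mu_+/\mu_-=e^t\le n/(K\ln2)$. Since $g_+\le2K$ and $g_-\ge n$,
$$\text{NDCG@}K\le\frac{a_+}{a_-}\lesssim\Big(\frac nK\Big)^{1-\alpha}\frac{KL_K^2}{nL_n^2}=\rho(n,K).\qquad∎$$

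### A.2 Proof of Theorem 2

**Construction.** In this proof, the subscripts $1,2,3$ refer to layers. Their sizes are $K$, $n_2=\lceil(n-K)/6\rceil$ and $n_3=n-K-n_2$, so that
$$16K\le n_2,\qquad4n_2\le n_3\le5n_2,\qquad5n_2\le n\le7n_2.$$
Their scores are $1-\delta$, $0$ and $\eta-1$, where
$$0<\delta\le\delta_0:=\tfrac14\sqrt{K/n_2}\le\tfrac1{16},\qquad0<\eta\le0.01.$$
The downward rates are $Q_{12}=\delta$, $Q_{23}=\eta$ and $Q_{13}=0$. The upward rates are $Q_{21}=2-\delta$, $Q_{32}=2-\eta$ and $Q_{31}=3-\delta-\eta$.

The chain is irreducible, and its invariant measure is constant on layers. Normalize it by $\mu_3=1$. Lemma 1(a) gives
$$\eta\mu_2=2-\eta+\frac K{n_2}Q_{31}\in[1.99,3],\qquad\delta\mu_1=(2-\delta)\mu_2+\frac{n_3}{n_2}Q_{31}\in[\mu_2,3\mu_2].\tag{3}$$
In particular, $\mu_2\ge199$ and $\mu_1\ge16\mu_2$. The point is stationary for any gains proportional to $\mu_l\omega(g_l)$.

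**The Hessian.** No two scores differ by exactly $1$, so $\Phi_a$ is $C^2$ near this point. Differentiating twice and using (2),
$$-\tfrac12v^\top\nabla^2\Phi_a\,v\ \ge\ E(v):=\sum_i\mu_i\Big[\sum_{j:Q_{ij}>0}(v_j-v_i)^2-\frac4{g_i}\Big(\sum_jQ_{ij}(v_j-v_i)\Big)^2\Big].$$
The form $E$ is invariant under permutations within each layer. It therefore has no cross terms between four subspaces that span $\mathbb R^n$: the zero-sum vectors on each of the three layers, and the vectors that are constant on layers.

Let $v$ be a unit zero-sum vector on layer $l$, and let $d_l$ be the number of items $j$ with $Q_{lj}>0$. Then
$$E(v)=\sum_{\text{items }i:\,Q_{il}>0}\mu_i+\mu_l\big(d_l-4R_l^2/g_l\big).\tag{4}$$

- For $l=1$, we have $R_1\le\frac12\sqrt{Kn_2}$, $g_1\ge K$ and $d_1=K+n_2$. Hence $E(v)\ge2K\mu_1>0$.
- For $l=2$, we have $R_2\le2K+n_2+\eta n_3\le1.2n_2$, $g_2\ge n_2$ and $d_2=n$. Hence $E(v)\ge\mu_2(n_2+n-5.76n_2)>0$.
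- For $l=3$, Cauchy–Schwarz gives $R_3^2\le ng_3$. Hence $E(v)\ge n_2\mu_2-3n>0$.

Now let $v$ be constant on layers, with $x=v_1-v_2$ and $y=v_2-v_3$. Layer 1 contributes at least
$$K\mu_1n_2(1-4n_2\delta^2/K)x^2\ge12Kn_2\mu_2x^2.$$
Layer 2 contributes at least
$$n_2\mu_2\Big[Kx^2+n_3y^2-\frac8{n_2}\big(4K^2x^2+\eta^2n_3^2y^2\big)\Big]\ge n_2\mu_2\big(-Kx^2+0.99n_3y^2\big).$$
By Cauchy–Schwarz, layer 3 contributes at least
$$-3n_3\big[K(x+y)^2+n_2y^2\big]\ge-30Kn_2x^2-4n_2n_3y^2.$$
Since $\mu_2\ge199$, the sum is positive unless $x=y=0$. This proves the claim on the Hessian.

**The gains.** We have $g_1\in[K,2K]$ and $g_2,g_3\in[n/7,9n]$. By (3), there are universal constants $0<c_1<c_2$ with
$$c_1\frac{\rho\delta_0}\delta\le\frac{a_1}{a_2}\le c_2\frac{\rho\delta_0}\delta,\qquad\frac{c_1}\eta\le\frac{a_2}{a_3}\le\frac{c_2}\eta.$$
Ratios of large gains $2^y-1$ approximate any power of two. We can thus choose three integer relevance scores whose gain ratios lie in $[c_2\rho,4c_2\rho]$ and $[100c_2,400c_2]$, respectively.

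Let $\theta=c_1/(4c_2)$. On the rectangle $[\theta\delta_0,\delta_0]\times[0.01\theta,0.01]$, each constructed ratio is continuous, at least its target on one side, and at most its target on the opposite side. By the Poincaré–Miranda theorem, some $(\delta,\eta)$ attains both targets. Finally, $\text{NDCG@}K\le a_1/a_2\le4c_2\rho$. ∎

**The five-item example.** Take $s=(1-\delta,0,0,0,0)$, $\mu_-=1$ and $\mu_+=(2-\delta)/\delta$. The gain ratio
$$\frac{a_+}{a_-}=\frac{2-\delta}\delta\cdot\frac{\omega(1+4\delta^2)}{\omega(4+(2-\delta)^2)}$$
is $0.340\ldots$ at $\delta=0.17$ and $0.330\ldots$ at $\delta=0.18$. It equals $1/3$ at some point in between, where $\mu_+>10$. For the lower layer, (4) is at least $\mu_++9-18.6>0$. For a unit displacement between the layers, $E\ge\mu_+(4-64\delta^2)-12>0$.

## Appendix B: Analysis of the Top-$K$ Surrogate

Here we set $\mu_i=a_i\psi_i/\omega(g_i)$.

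*Proof of Theorem 3(i).* Implicit differentiation shows that $\nu_j=\partial_j\lambda$ is a probability vector proportional to $\sigma'((s_j-\lambda)/\tau_1)$. With $\zeta_i=(1-\psi_i)(1+g_i)\ln(1+g_i)/\tau$,
$$\partial_i\Phi^K_a=2(\mu_iR_i-P_i)+\mu_i\zeta_i-\nu_i\sum_j\mu_j\zeta_j.$$
Stationarity is therefore invariance of $\mu$ for the rates $2Q_{ij}+\zeta_i\nu_j$.

Use the two layers of Theorem 1(ii), for which $t=1-\sqrt{K/n}$ and $g_-\le4n$. Since $|(\ln\sigma')'|\le1$, we have $\nu_j\le e^{1/\tau_1}/n$. Detailed balance holds when
$$\frac{\mu_+}{\mu_-}=\frac{2(1+t)+\zeta_-\nu_+}{2(1-t)+\zeta_+\nu_-},$$
and this ratio is $O_{\tau,\tau_1}(L_n\sqrt{n/K})$. As $\psi_+\ge\psi_-$, the corresponding gains satisfy $a_+/a_-=O_{\tau,\tau_1}(L_n\rho)$. ∎

*Proof of Theorem 3(ii).* By Lemma 1, a point is fixed exactly when $\mu$ is invariant for $Q$. Let $J=\lfloor\log_2(n/(8K))\rfloor\ge1$, and place layer $l\in\{0,\dots,J\}$ at score $-l/2$. Give it $n_l=4K2^l$ items for $l<J$, and put the remaining $n_J\ge4K2^J$ items in layer $J$.

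The chain is irreducible. Take a positive invariant measure $\mu$, define the gains from it, and let
$$W_l=n_l\mu_l,\qquad S_l=\sum_{i\ge l}W_i\Big(1+\frac{i-l}2\Big).$$
Balancing the flows across the cut above layer $l\ge1$ gives
$$\tfrac12W_{l-1}n_l=\sum_{i\ge l>j}W_in_j\Big(1+\frac{i-j}2\Big)\le S_l\,n_l\sum_{d\ge1}2^{-d}\Big(1+\frac d2\Big)=2S_ln_l.$$
Thus $S_{l-1}\le W_{l-1}+\frac32S_l\le6S_l$, and $W_0\le6^JW_J$.

Layer 0 has $4K$ items, so $\lambda\ge0$, and hence $\psi_J/\psi_0\le2e^{-J/(2\tau)}$. Also, $1+g_0\le4n_0$ and $g_J\ge\max\{n_J,g_0\}$. Therefore
$$\text{NDCG@}K\le\frac{a_0}{a_J}\le\frac{4W_0\psi_J}{W_J\psi_0}\le8\big(6e^{-1/(2\tau)}\big)^J\le8\cdot2^{-J(\frac1{2\tau}-3)}.$$
The claim follows from $2^J\ge n/(16K)$. ∎

## Appendix C: Analysis of the Practical Strategies

### C.1 Proof of Theorem 4

(i) Let $x=\mathrm{softmax}(s)$. Then $g_i=1/x_i$ and $\Phi_a=\sum_ia_i\phi(x_i)$, where $\phi(x)=1/\ln(1+1/x)$. With $g=1/x$, we have $\phi'(x)=g^2/\omega(g)$. By (2), this is strictly increasing in $g$, so $\phi$ is strictly concave.

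Stationarity says that $a_i\phi'(x_i)$ does not depend on $i$. This is the condition for a global maximum on the simplex, and it makes $a_i$ a strictly increasing function of $x_i$.

(ii) Let $\varphi=\ell'/\ell$. By log-concavity, $\varphi$ is non-increasing, $\kappa'\le\varphi\kappa$, and $\ell(x)\to0$ as $x\to-\infty$. Suppose that $\sup\varphi>3\inf\varphi$. Then $\varphi(-t)>3\varphi(t)$ whenever $\ell(-t)$ is positive and small enough. This is also true when $\ell$ vanishes somewhere, because $\varphi$ is then unbounded.

Choose a large integer $r$ and such a $t$ with $r\,\ell(-t)=198$. Put $r$ items at $0$, one at $t$ and one at $t+\xi$. For small $\xi\ge0$ all rates are positive, so the invariant distribution $\mu$ is positive and continuous in $\xi$. The gradient formula of Lemma 1 does not use convexity. It shows that the point is stationary for the gains $a_i=u_\xi(s_i)$, where
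$$u_\xi(z)=\frac{P(z)\,\omega(g(z))}{R(z)},\qquad g(z)=\sum_j\ell(s_j-z).$$
At $\xi=0$ and $z=t$, we have $g=200$ and $R=2+198\varphi(-t)/\varphi(0)\ge200$. The two upper items account for a fraction $2/R\le0.01$ of $P$. Hence
$$\frac{P'}P\le\varphi(t)+0.01\varphi(-t),\qquad-\frac{R'}R\le\varphi(-t),\qquad\frac{g'}g\le-0.99\varphi(-t).$$
Since $\chi(200)>1.37$,
$$(\ln u_0)'(t)=\frac{P'}P-\frac{R'}R+\chi(g)\frac{g'}g\le\varphi(t)-0.34\,\varphi(-t)<0.$$
The derivative $u_\xi'(z)$ is jointly continuous, so $u_\xi(t+\xi)<u_\xi(t)$ for small $\xi>0$. This stationary point has an inverted pair, a contradiction. ∎

### C.2 Proof of Theorem 5

It suffices to find gains $a'$ for which $s$ is stationary and
$$\|a-a'\|_1\le\Gamma\,\|\nabla\Phi_a\|_1/\ell'(0).\tag{5}$$
Indeed, Theorem 1 or 4 gives $\mathrm{DCG}_K\ge\varrho Z^K$ for $a'$, because $\rho(n,\min\{K,n\})$ is non-increasing in $n$. Both $\mathrm{DCG}_K$ and $Z^K$ are $(1/\ln2)$-Lipschitz in the gains for the $\ell_1$ norm, and $2/(\ell'(0)\ln2)\le4$ for our losses.

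Let $\mathbf Q$ be the generator with rates $Q_{ij}$, so that $\nabla\Phi_a=-\ell'(0)\mu\mathbf Q$. Let $\mu'$ be an invariant measure with the same total mass as $\mu$. Since $Q_{i1}\ge1$ for every $i$, we can write $\mathbf Q=\mathbf Q^0+\mathbf 1e_1^\top-I$, where $\mathbf Q^0$ is also a generator. Then
$$\mu\mathbf Q=(\mu-\mu')\mathbf Q=-(\mu-\mu')(I-\mathbf Q^0).$$
The matrix $(I-\mathbf Q^0)^{-1}=\int_0^\infty e^{-t}e^{t\mathbf Q^0}dt$ is stochastic. Hence $\|\mu-\mu'\|_1\le\|\mu\mathbf Q\|_1$, and $a_i'=\mu_i'\omega(g_i)$ satisfies (5) with $\Gamma=\max_i\omega(g_i)$.

For the exponential loss, $Q_{ij}=g_i/g_j$ and $\partial_i\Phi_a=\mu_ig_i-B/g_i$, where $B=\sum_j\mu_jg_j$. The measure $\mu'_i=B/g_i^2$ satisfies detailed balance, and
$$|a_i-a_i'|=\frac{\omega(g_i)}{g_i}|\partial_i\Phi_a|\le2\ln^2(1+g_i)\,|\partial_i\Phi_a|.$$
Now (5) follows from $g_i\le me^{s_1-s_m}$. ∎

## Appendix D: Proofs of Lemmas

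### D.1 Proof of Lemma 1

Differentiating (1) gives
$$\partial_i\Phi_a=\mu_i\sum_{j\ne i}\ell'(s_j-s_i)-\sum_{j\ne i}\mu_j\ell'(s_i-s_j).$$
Adding the term $j=i$ to both sums yields the formula. Summing $\mu_iR_i=P_i$ over a set proves (a).

By convexity, $P(t)$ is non-decreasing and $R(t)$ is non-increasing. Since $\mu_i=P(s_i)/R(s_i)$, this proves (b).

If $a_i=0$, then $P_i=0$, so $Q_{ji}=0$ for every relevant $j$. This is impossible when $\ell'>0$ everywhere. For the hinge it means $s_i\le s_j-1$, so item $i$ contributes nothing to $g_j$, $R_j$ or $P_j$. This proves (c). ∎

### D.2 Proof of Lemma 2 for Powers of the Hinge

We keep the notation of Appendix A.1. For both the hinge and the logistic loss, let
$$b_i=\mu_ig_i,\qquad B=\sum_{i\le n}b_i,\qquad M=\Big(\frac nK\Big)^\alpha\frac A{KL_K^2}.$$
Then $ML_n^2=\Lambda A/K$, and
$$b_iL_i^2\le a_i\le2b_i\ln^2(1+g_i).\tag{6}$$
In this subsection $\kappa(x)=(1+x)_+^{p-1}$. We first prove two auxiliary lemmas.

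**Lemma 3.** *If $P_k\le X$ and $\mu_j\le Xk^3/j^4$ for all $j\le k$, then $b_k\lesssim X$.*

*Proof.* The function $\mu(t)=P(t)/R(t)$ is non-decreasing for $t\le s_1$, and $\mu(s_i)=\mu_i$. We show that it grows exponentially. Let $t+1\le s_1$ and $U=\{i:s_i>t\}$, which is non-empty.

Items of $U$ do not contribute to $P(t-1)$. Each $i\in U$ therefore receives a flow of at least $P(t-1)$ from outside $U$. It sends no flow out of $U$ unless $s_i<t+1$, and in that case it sends at most
$$\mu(t+1)\sum_{j\notin U}\kappa(s_j-t)\le2^{1-p}\mu(t+1)R(t-1).$$
Here we used $2(1+x)_+\le(2+x)_+$ for $x\le0$. Lemma 1(a) now gives $\mu(t+1)\ge2^{p-1}\mu(t-1)$.

Iterating, for $j\le k$ we obtain $\mu_j/\mu_k\ge2^{(p-1)\lfloor(s_j-s_k)/2\rfloor}$, and hence $\ell(s_j-s_k)\lesssim(\mu_j/\mu_k)^{1/5}$. For $j>k$, we have $\ell(s_j-s_k)\le Q_{kj}$. Since $\mu_kR_k=P_k$,
$$b_k\lesssim P_k+\sum_{j\le k}\mu_k^{4/5}\mu_j^{1/5}\le X+Xk^{-1/5}\sum_{j\le k}j^{-4/5}\le6X.\qquad∎$$

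**Lemma 4.** *For every $k$, we have $g_k\le n^{p+1}$ and $b_k\lesssim B\,g_k^{-1/(4p)}$.*

*Proof.* The upward flow across the cut between two consecutive items is positive, so the downward flow is positive too. Consecutive scores therefore differ by less than $1$. This gives $g_k\le n^{p+1}$, and also
$$g_k\le k^{p+1}+H,\qquad H:=\sum_{j>k}Q_{kj}.\tag{7}$$

Since $\ell(x)=(1+x)\kappa(x)$,
$$B=\sum_{i,j}\mu_iQ_{ij}(1+s_j-s_i)=\sum_iP_i+\sum_is_i(P_i-\mu_iR_i)=\sum_iP_i.$$
By monotonicity, $P_j\le B/j$ and $\mu_j\le B/j^2$. Lemma 3 with $X=B/k$ gives $b_k\lesssim B/k$. This proves the claim when $g_k\le2k^{4p}$.

Now suppose that $g_k>2k^{4p}$, so that $H\ge g_k/2$ by (7). For $i\le k<j$, we have $1+s_i-s_j\le k(1+s_k-s_j)$. Balancing the flows for the set $\{1,\dots,k\}$ gives
$$\mu_kH\le\sum_{j>k}\sum_{i\le k}\mu_jQ_{ji}\le k^p\sum_{j>k}\mu_jQ_{jk}.$$
Let $r=\lfloor H/(2k)^p\rfloor$. Each term of $H$ is at most $1$, so at least $r$ of them are positive. Thus $k+r\le n$ and $s_{k+r}>s_k-1$. It follows that $\mu_jQ_{jk}\le2^{p-1}\mu_k$ for $k<j\le k+r$, and $Q_{jk}\le2^{p-1}Q_{j,k+r}$ for $j>k+r$. Hence
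$$\mu_kH\le2^{p-1}k^p(r\mu_k+P_{k+r})\le\tfrac12\mu_kH+\tfrac12(2k)^p\frac B{k+r}.$$
As $k+r\ge H/(2k)^p$, we get $\mu_kH^2\le(2k)^{2p}B$. Finally, $k^{2p}\le\sqrt{g_k}$, so
$$b_k\le4\mu_kH^2/g_k\lesssim B/\sqrt{g_k}.\qquad∎$$

*Proof of Lemma 2.* Hölder's inequality gives $R_i\le n^{1/p}g_i^{1-1/p}$, so $P_i=\mu_iR_i\le(n/i)^{1/p}b_i$. By (6) and monotonicity,
$$A\ge P_K\sum_{i\le K}(i/n)^{1/p}L_i^2\gtrsim P_K\,K(K/n)^{1/p}L_K^2.$$
Thus $P_K\lesssim M$, and $\mu_j=P_j/R_j\lesssim M/j$ for $j\ge K$. For $j\le K$,
$$A\ge\mu_j\sum_{i\le j}iL_i^2\gtrsim\mu_jj^2L_j^2\ge\mu_jj^4L_K^2/K^2,$$
so $\mu_j\lesssim MK^3/j^4$. Lemma 3 therefore gives $b_k\lesssim M$ for every $k>K$. Using (6) and $g_k\le n^{p+1}$, we obtain $a_k\lesssim ML_n^2=\Lambda A/K$, which is the first claim.

It also follows that $B\lesssim G+nM\lesssim(n/K)^2G$. By Lemma 4, (6) and $g_k\ge k$,
$$a_k\lesssim b_kg_k^{1/(8p)}\lesssim(n/K)^2G\,k^{-1/(8p)}.$$
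For $k\le K$ we also have $a_k\le L_kG$. Take the geometric mean of these two bounds, with weight $1/(2p)$ on the first:
$$a_k\lesssim(n/K)^{1/p}G\,L_k\,k^{-1/(16p^2)}\lesssim\Lambda G\,k^{-1/(32p^2)}.$$
This is the second claim, with $\beta=1/(32p^2)$. ∎

### D.3 Proof of Lemma 2 for the Logistic Loss

Here $\kappa=2\sigma$. The chain is irreducible and $e^{s_i}$ satisfies detailed balance, so $\mu_i\propto e^{s_i}$. With $f(x)=\log_2(1+x)$, we have $b_i=\sum_j\mu_if(\mu_j/\mu_i)$. This is non-increasing in $i$, because $f(x)/x$ is decreasing. Hence (6) gives $b_K\lesssim M$.

For $0<x\le y$, we have $f(y)\le f(x)+f(y/x)\le(1+f(x))f(y/x)$. Since $f(x)(1+f(x))\lesssim x$, it follows that $f(x)f(y)\lesssim xf(y/x)$. Fix $k$ and let $T_r=\sum_{j\le r}f(\mu_j/\mu_k)$, so that $T_n=g_k$. Then
$$\mu_kT_r^2\le2\mu_k\sum_{j\le i\le r}f\Big(\frac{\mu_i}{\mu_k}\Big)f\Big(\frac{\mu_j}{\mu_k}\Big)\lesssim\sum_{i\le r}b_i.\tag{8}$$
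By (6), we also have $a_k\lesssim b_k\sqrt{g_k}=\mu_kg_k^2/\sqrt{g_k}$. We distinguish three cases.

1. Suppose that $g_k>n^2$. Then (8) with $r=n$ gives
$$a_k\lesssim\frac1n\sum_{i\le n}b_i\le\frac1K\sum_{i\le K}b_i\lesssim\frac AK.$$

2. Suppose that $g_k\le n^2$, and that either $k>K$ or $T_K\le g_k/2$. If $k>K$, then $b_k\le b_K$. Otherwise, the bounds $x\le f(x)\le x/\ln2$ on $[0,1]$ give
$$b_k\le2\mu_k\sum_{j>K}f(\mu_j/\mu_k)\lesssim\sum_{j>K}\mu_j\le b_K.$$
In both situations, $a_k\lesssim ML_n^2=\Lambda A/K$.

3. In the remaining case, $k\le K$ and $T_K>g_k/2$. Then (8) with $r=K$ gives $\mu_kg_k^2\lesssim\sum_{i\le K}b_i\lesssim G$, so $a_k\lesssim G/\sqrt k$.

The first two cases cover all $k>K$. For $k\le K$, we have $A/K\le GL_K/K\lesssim G/\sqrt k$. Both claims therefore hold with $\beta=1/2$. ∎
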